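# Asymptotically Normal and Sharp Minimax Estimation of a Conditional Mean with Pareto-Type Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng and Yao (2017) proposed an estimator of a conditional mean that has a normal limit, with finite or infinite variance, when the conditional tails are Pareto up to a second order remainder. Under conditions implied by theirs, we construct an asymptotically normal estimator that attains the minimax rate. Its equal-tailed confidence interval is asymptotically the shortest uniformly valid one, including the constant. The result covers every covariate dimension and smoothness order, and holds uniformly as the tail index crosses two. The smoothness and second order bounds are taken as given, and for the exact constant a finite conditional variance must be continuous. When the tail index is below two and the remainder is also smooth in the covariate, a second estimator has a normal limit at a polynomially faster rate, which is minimax in an explicit range of parameters.

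*Key words and phrases:* Conditional mean, confidence interval, heavy tail, minimax constant, normal limit

## 1 Introduction

A local average has a normal limit when the response has a finite variance, and a stable limit when the response has Pareto-type tails with index below two; see Hall, Peng and Yao (2002). For an unconditional mean, Peng (2001) restored the normal limit by replacing the extreme observations with a fitted Pareto tail. Related corrections appear in Brahimi et al. (2013) and Hill and Chaudhuri (2024). Peng and Yao (2017) carried the method over to a conditional mean, and their Theorem 1 is the strongest result we know of for the following model.

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$. Put $m(x)=E(Y|X=x)$, $S_1(y|x)=P(Y>y|X=x)$ and $S_2(y|x)=P(Y<-y|X=x)$. Suppose that
$$S_j(y|x)=c_j(x)y^{-\alpha(x)}\{1+O(y^{-\beta})\},\qquad j=1,2, \tag{1}$$
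where $\alpha(x)>1$, and that $m,c_1,c_2,\alpha$ have smoothness $s$ at the point of interest, which we take to be $0$. Peng and Yao treat $d=1$ and $s=2$. Write $\alpha=\alpha(0)$ and
$$p=\max\Big\{2,\frac{\alpha+2\beta}{\alpha+\beta-1}\Big\},\qquad r=\frac1{p+d/s}. \tag{2}$$
Their tuning conditions force a standard error of larger order than $n^{-r}$. Their limiting variance contains a factor of order $(\alpha-1)^{-4}$, which comes from fitting the tail. Their theorem concerns one fixed distribution and has no accompanying lower bound.

This paper finds the best possible accuracy in this model and attains it with a normal limit. We take as given $s$, $\beta$, and bounds on the remainder in (1) and on the Taylor remainder of $m$.

- Theorem 1 gives an asymptotically normal estimator with error of order $n^{-r}$, or $(\log n/n)^r$ when $\alpha=2$, and a uniformly valid interval. The estimator uses a redescending truncation, a threshold that varies across the window, and a kernel that depends on the tail index. Fitting the tail adds nothing to its limiting variance.
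- Theorem 2 shows that no procedure improves the constant in the length of this equal-tailed interval. For $\alpha>2$ this statement assumes a continuous conditional variance.
- Theorem 3 concerns $\alpha<2$. It shows that the rate $n^{-r}$ needs no smoothness of $c_1,c_2$, and only Hölder continuity of $\alpha(\cdot)$. If the remainder in (1) has smoothness $\tau\le s$ in $x$, with $(p-2)\tau<d$, then $d$ in (2) is replaced by $d-(p-2)\tau$. The limit is again normal and the rate is again minimax.

Several ideas are borrowed. Minimax theory for the tail index under second order conditions is due to Hall and Welsh (1984) and Drees (2001), and Sasaki and Wang (2022) give intervals for that index which allow for the worst-case bias. Our optimality criterion is that of Huber (1968). Van Parys and Zwart (2026) use it to obtain sharp results for an unconditional mean in moment classes, which have no tail shape to extrapolate. Reading an estimator off a least favourable pair of distributions follows Donoho (1994) and Armstrong and Kolesár (2018, 2020). For $p=2$ our kernel is that of Sacks and Ylvisaker (1978). The telescoping and extrapolation in Theorem 3 are adapted from multilevel Monte Carlo (Giles, 2008; Lemaire and Pagès, 2017).

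Section 2 defines the estimators and states the results. Section 3 gives a numerical comparison, and Section 4 contains the proofs.

## 2 Main Results

Fix $s,\beta,D,L>0$. The law of $(X,Y)$ may change with $n$. Our limit statements are therefore uniform over any family of laws that satisfies the conditions uniformly.

Let $\Pi$ be the polynomials on $\mathbb R^d$ of degree less than $s$, and let $\Pi_0$ be those that vanish at $0$. The conditions below hold on the ball $|x|\le1/C_0$, for an unknown constant $C_0\ge1$ free of $n$. In them $o(1)$ refers to $n\to\infty$ and $x\to0$ jointly. We write $G\in\mathcal T(M)$ if $|G(x)-Q(x)|\le M|x|^s$ on the ball for some $Q\in\Pi$.

- B1) $X$ has a density $f$ with $1/C_0\le f(0)\le C_0$ and $f(x)=f(0)+o(1)$.
- B2) Uniformly in $y\ge C_0$,
$$\sum_{j=1}^2|S_j(y|x)-c_j(x)y^{-\alpha(x)}|\le\{D+o(1)\}\,y^{-\alpha(x)-\beta+C_0|x|}.$$
Here $1/C_0\le c_j(x)\le C_0$, $1+1/C_0\le\alpha(x)\le C_0$ and $|\alpha(x)-\alpha(0)|\le C_0|x|^{1/C_0}$.
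- B3) $m\in\mathcal T(L)$.
- B4) $\alpha(\cdot),c_1,c_2\in\mathcal T(C_0)$.

The assumptions (5) and A1)–A3) of Peng and Yao (2017) imply B1)–B4) with $d=1$ and $s=2$. One takes for $\beta$ and $D$ the values at $0$ of their second order exponent and envelope, and any $L>|m''(0)|/2$. For the exact constant we also use

- B5) $1/\sigma^2(x)=1/\sigma^2(0)+o(1)$, where $\sigma^2(x)=\operatorname{Var}(Y|X=x)$ and $1/\infty=0$.

For a fixed law with $\alpha\le2$, B5) follows from B2).

Put
$$c=c_1(0)+c_2(0),\quad a=(2-\alpha)_+,\quad\gamma=1+\beta-a,\quad A=\frac{D(\alpha+\beta)}{c\alpha}.$$
Then $(p-1)\gamma=1+\beta$ and $(p-2)\gamma=a$. We truncate the response with
$$\psi_v(y)=y\,\pi_v(y),\qquad\pi_v(y)=\min\{1,(v/|y|)^{1+\beta}\}.$$
Integration by parts gives
$$m(x)-E\{\psi_v(Y)|x\}=\int_v^\infty\{1+\beta(v/y)^{1+\beta}\}\{S_1(y|x)-S_2(y|x)\}\,dy. \tag{3}$$
If $S_1-S_2$ is replaced by $y^{-q}$, the integral equals $g(q)v^{1-q}$, where $g(q)=1/(q-1)+\beta/(q+\beta)$.

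To define the kernel, let $Q$ minimize $\int(|Q(t)|-|t|^s)_+^p\,dt$ over $Q\in\Pi$ with $Q(0)=1$. Call the minimum $J$, and set
$$\phi=\operatorname{sgn}(Q)(|Q|-|t|^s)_+,\qquad K=\operatorname{sgn}(\phi)|\phi|^{p-1},\qquad\kappa=\min\{|\phi|^{-1/\gamma},\log n\}.$$
For $s\le2$, uniqueness (Lemma 1) and symmetry give $Q=1$, so that $K(t)=(1-|t|^s)_+^{p-1}$.

Let $u_0=n^{r/\gamma}$ and $W=u_0^{-a}\operatorname{Var}\{\psi_{u_0}(Y)|X=0\}$. For a normal critical value $z>0$ define
$$\epsilon_n=\left\{\frac{z^2L^{d/s}(p/2)^pA^{p-2}W^{p-1}}{nf(0)J}\right\}^{r},\qquad h=\Big(\frac{\epsilon_n}L\Big)^{1/s},\qquad u=\Big(\frac{pAW}{2\epsilon_n}\Big)^{1/\gamma}. \tag{4}$$
For a fixed law, the proof of Lemma 2 shows that
$$W\sim\begin{cases}\dfrac{2c\alpha(1+\beta)}{(2-\alpha)(\alpha+2\beta)},&\alpha<2,\\[2mm] 2cr(1+\beta)^{-1}\log n,&\alpha=2,\\ \sigma^2(0),&\alpha>2.\end{cases} \tag{5}$$

Split the sample into blocks $I_1,I_2$, each of size $n_1=[n/\log n]$, and the remainder $I_3$. The estimator is built in three steps. It is set to zero if a step is undefined, an event whose probability tends to zero.

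*Step 1.* As in Carpentier and Kim (2015), we estimate the tail index by a ratio of counts,
$$H_l(b,v)=\log_2\frac{\#\{i\in I_l:|X_i|\le b,\ |Y_i|>v\}}{\#\{i\in I_l:|X_i|\le b,\ |Y_i|>2v\}}.$$
Put $\tilde\alpha=H_1(1/\log n,\log n)$, $\tilde v=n^{1/(\tilde\alpha+2\beta+\beta d/s)}$ and $\tilde b=\tilde v^{-\beta/s}$. Let $\tilde u_0$ be $u_0$ computed from $\tilde\alpha$.

*Step 2.* Use the observations in $I_2$ with $|X_i|\le\tilde b$. Let $\hat P_1,\hat P_2,\hat P_3\in\Pi$ be the least squares fits to $I(Y_i>\tilde v)$, $I(Y_i<-\tilde v)$ and $I(Y_i>2\tilde v)$. Put
$$\hat\alpha(x)=\log_2\{\hat P_1(x)/\hat P_3(x)\},\qquad\hat c_j(x)=\hat P_j(x)\tilde v^{\hat\alpha(x)},\quad j=1,2.$$
Let $\hat f$ be the number of these observations divided by $n_1\operatorname{vol}\{|x|\le\tilde b\}$. Let $\hat W$ be the sample variance of their values $\psi_{\tilde u_0}(Y_i)$, divided by $\tilde u_0^{(2-\hat\alpha(0))_+}$. A hat on any other quantity means that $\hat\alpha(0),\hat c_j(0),\hat f,\hat W$ have been substituted in it.

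*Step 3.* For $i\in I_3$ put $t_i=X_i/\hat h$, and keep the indices with $\hat K(t_i)\ne0$. With $u_i=\hat u\,\hat\kappa(t_i)$, define
$$Y_i^*=\psi_{u_i}(Y_i)+\{\hat c_1(X_i)-\hat c_2(X_i)\}\,g(\hat\alpha(X_i))\,u_i^{1-\hat\alpha(X_i)}.$$
Let $w_i=\hat K(t_i)-|\hat K(t_i)|R(t_i)$, where $R\in\Pi_0$ solves the linear equations $\sum_iw_iT(t_i)=0$, $T\in\Pi_0$. The estimator and its standard error are
$$\hat m=\frac{\sum_iw_iY_i^*}{\sum_iw_i},\qquad\widehat{\rm se}=\frac{\{\sum_iw_i^2(Y_i^*-\hat m)^2\}^{1/2}}{|\sum_iw_i|}.$$

Below, $\Phi$ is the standard normal distribution function, and $U_n\asymp_pV_n$ means that $U_n/V_n$ and $V_n/U_n$ are both $O_p(1)$.

**Theorem 1.** *Suppose B1)–B4) hold, and let $z=z_n>0$ be bounded with $z=n^{o(1)}$.*

*(i) There are random variables $B_n$ such that*
$$\frac{\hat m-m(0)-B_n}{\widehat{\rm se}}\xrightarrow dN(0,1),\qquad|B_n|\le\{1-2r+o_p(1)\}\hat\epsilon_n,$$
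*and $z\,\widehat{\rm se}\asymp_p\hat\epsilon_n\asymp_p\epsilon_n$. Hence, for fixed $z$, the interval*
$$\hat m\pm\{z\,\widehat{\rm se}+(1-2\hat r)\hat\epsilon_n\} \tag{6}$$
*misses $m(0)$ on each side with probability at most $\Phi(-z)+o(1)$.*

*(ii) If $z\to0$, then $\{\hat m-m(0)\}/\widehat{\rm se}\xrightarrow dN(0,1)$. This remains true if B2) and B3) hold with constants other than the $D$ and $L$ used in the estimator.*

*(iii) If B5) also holds, then $\hat\epsilon_n/\epsilon_n$ and $z\,\widehat{\rm se}/(2r\epsilon_n)$ tend to one in probability. For fixed $z$, the half-length of (6) is $\epsilon_n\{1+o_p(1)\}$ and*
$$\limsup_{n\to\infty}\max_\pm P\big(\pm\{m(0)-\hat m\}\ge\epsilon_n\big)\le\Phi(-z).$$

The next result shows that $\epsilon_n$ cannot be reduced by any constant factor.

**Theorem 2.** *Fix $z>0$ and $\rho\in(0,1)$. Let $P^0$ satisfy B1)–B5), with the left side of B2) equal to zero and with $m\in\Pi$ on the ball. Then there are sequences of laws $P^+,P^-$, with conditional means $m^+,m^-$, that satisfy B1)–B5). They have the same $f,\alpha(\cdot),c_1,c_2$ as $P^0$, and asymptotically the same $\epsilon_n$. For every estimator $T_n$,*
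$$\liminf_{n\to\infty}\max_\pm P^\pm\big(\pm\{m^\pm(0)-T_n\}\ge\rho\epsilon_n\big)\ge\Phi(-\rho z)>\Phi(-z).$$
*Moreover, suppose an interval misses on each side with probability at most $\Phi(-z)+o(1)$ under both $P^+$ and $P^-$. Then the $P^0$-probability that its half-length is below $\rho\epsilon_n$ does not tend to one.*

**Remark 1.** Every value of $(f(0),\alpha,c_1(0),c_2(0))$, and of $\sigma^2(0)$ when $\alpha>2$, occurs for some $P^0$ as in Theorem 2. It suffices to take $Y$ independent of $X$, with Pareto tails that begin far enough out. Thus (4) is the exact asymptotic minimax half-length throughout the model. We do not claim adaptation to $s,\beta,D,L$, or an exact constant for other criteria such as squared error.

**Remark 2.** Let $e_n$ be the standard error in Peng and Yao's theorem, with their bandwidth $h'$ and $k$ extreme observations per tail. For $\alpha<2$ it is of order $(nh')^{1/\alpha-1}k^{1/2-1/\alpha}$. Their conditions give $e_n\gg(nh')^{-1/p}$ and $e_n\gg h'^2$, so $e_n\gg n^{-r}$. For $\alpha>2$ the same conclusion follows from $e_n\asymp(nh')^{-1/2}\gg h'^2$. In both cases Theorem 1(ii), with $z\to0$ slowly enough, gives a centred normal limit with standard error $o_p(e_n)$.

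Next we consider $\alpha<2$ without B4). Put
$$\Delta(y|x)=S_1(y|x)-S_2(y|x)-\{c_1(x)-c_2(x)\}y^{-\alpha(x)},$$
and for a given $\tau\in[0,s]$ assume

- B6) for each $y\ge C_0$ there is $Q_y\in\Pi$ such that, on the ball,
$$|\Delta(y|x)-Q_y(x)|\le C_0|x|^\tau y^{-\alpha-\beta+C_0|x|^{1/C_0}}.$$

For $\tau=0$ this follows from B2), with $Q_y=0$ and a larger $C_0$. Suppose $(p-2)\tau<d$, fix a positive integer $M$, and define
$$r_\tau=\Big\{p+\frac{d-(p-2)\tau}s\Big\}^{-1},\qquad\delta=\Big(\frac{z^2}n\Big)^{r_\tau},\qquad\nu=\frac{2\gamma}{\tau+d/(p-2)},$$
$$h_j=2^{j\nu}\delta^{1/s},\qquad v_j=2^jM(h_0^\tau/\delta)^{1/\gamma},\qquad\bar j=\min\{j\ge0:v_j^{-\gamma}\le\delta\}.$$
In the estimator these are computed from $\check\alpha=H_2(n^{-1/(2d)},n^{1/(4\tilde\alpha)})$. Define coefficients $\lambda_l$ and a function $\Psi_v$ by
$$\sum_{l=0}^M\lambda_lt^l=\Big(\frac{t-2^{1-\check\alpha}}{1-2^{1-\check\alpha}}\Big)^M,\qquad\Psi_v(y)=\operatorname{sgn}(y)\sum_{l=0}^M\lambda_l\min(|y|,2^lv).$$
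This combination cancels the Pareto part of the truncation bias without estimating $c_1$ or $c_2$.

Put $\xi_0=\Psi_{v_0}$ and $\xi_j=\Psi_{v_j}-\Psi_{v_{j-1}}$ for $j\ge1$. Let $\check m_j=\sum_iw_{ij}\xi_j(Y_i)$ be the value at $0$ of the least squares fit from $\Pi$ to the $\xi_j(Y_i)$ with $i\in I_3$ and $|X_i|\le h_j$. Larger responses are thus averaged over wider windows. Set
$$\check m=\sum_{j=0}^{\bar j}\check m_j,\qquad\check{\rm se}^2=\sum_i\Big[\sum_{j=0}^{\bar j}w_{ij}\{\xi_j(Y_i)-\check m_j\}\Big]^2.$$

**Theorem 3.** *Let $\alpha\in(1,2)$ be fixed, let $0\le\tau\le s$ with $(p-2)\tau<d$, and let $z$ be as in Theorem 1.*

*(i) Suppose B1)–B3) and B6) hold. For every sufficiently large fixed $M$ there are $B_n=O_p(\delta)$ such that*
$$\frac{\check m-m(0)-B_n}{\check{\rm se}}\xrightarrow dN(0,1),\qquad\check{\rm se}\asymp_p\delta/z.$$
*In particular, $\check m-m(0)=O_p(n^{-r_\tau})$ when $z=1$, and $B_n$ may be omitted when $z\to0$.*

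*(ii) There are $\rho>0$ and sequences $P^\pm$ satisfying B1)–B6) such that every estimator $T_n$ has*
$$\liminf_{n\to\infty}\max_\pm P^\pm\big(|T_n-m^\pm(0)|\ge\rho n^{-r_\tau}\big)>0.$$

**Remark 3.** We have $r_0=r$, so B4) is not needed for the rate $n^{-r}$ when $\alpha<2$. If $\tau=s$ and $(p-2)s<d$, then $r_\tau=s/(2s+d)$. The classical finite variance rate is then attained, with a normal limit, although the variance is infinite.

## 3 Numerical Comparison

The figures in this section are values of asymptotic formulas. We have not studied finite sample behaviour.

Take $d=1$, $s=2$, $\alpha<2$ and $c_1=c_2$. We compare the variance per local observation at a common threshold $v$, in units of the Winsorized variance $2cv^{2-\alpha}/(2-\alpha)$. Peng and Yao's theorem and (5) give, respectively,
$$V_{\rm PY}=1+\frac{(2-\alpha)(2\alpha^2-2\alpha+1)}{2(\alpha-1)^4}+\frac{2-\alpha}{\alpha-1}>1,\qquad V_{\rm new}=\frac{\alpha(1+\beta)}{\alpha+2\beta}<1.$$

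| $\alpha$ | $r$ | $K(t)$ | $V_{\rm PY}$ | $V_{\rm new}$ |
|---|---|---|---|---|
| 1.2 | 6/19 | $(1-t^2)_+^{5/3}$ | 375 | 0.750 |
| 1.5 | 6/17 | $(1-t^2)_+^{4/3}$ | 12 | 0.857 |
| 1.8 | 18/47 | $(1-t^2)_+^{10/9}$ | 2.197 | 0.947 |

Table 1: Rate exponent, optimal kernel and variance factors for $\beta=1$.

Peng and Yao simulate a regression with a smooth $m$ and independent scaled $t_{1.5}$ errors. If $\bar F$ is the survival function of the errors, then $\Delta(y|x)=\bar F(y-m(x))-\bar F(y+m(x))$. At a point where $m\ne0$, the largest possible $\beta$ is $1$, so their theorem gives a standard error of larger order than $n^{-6/17}$. Since $\partial_x^2\Delta=O(y^{-\alpha-1})$, B6) holds with $\tau=s=2$, and $(p-2)\tau=2/3<1$. Theorem 3 therefore gives the rate $n^{-2/5}$.

## 4 Proofs

By a subsequence argument we may assume that $\alpha\to\alpha_*>1$. The letters $C$ and $\eta$ denote positive constants free of $n$.

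By B2), $m$ is bounded near $0$. If a function in $\mathcal T(C)$ is bounded on a fixed ball, its approximating polynomial has bounded coefficients. Hence $m(x)=m(0)+o(1)$, and under B4) also $c_j(x)=c_j(0)+o(1)$. We use repeatedly that $y^{\alpha(x)-\alpha}$ and $y^{C_0|x|}$ tend to one uniformly in $|x|\le n^{-\eta}$ and $1\le y\le n^C$.

With $N=nf(0)h^d$ and $V=Wu^a$, definition (4) gives
$$\epsilon_n=\tfrac p2AVu^{-1-\beta},\qquad NJ\epsilon_n^2=(\tfrac p2)^2z^2V. \tag{7}$$

**Lemma 1.** *The polynomial $Q$ is unique and continuous in $p$. For $p$ in a compact subset of $[2,\infty)$, the functions $\phi$ are uniformly bounded and have a common compact support. Further,*
$$\int KT=0\ \ (T\in\Pi_0),\qquad\int K=J+\int|K(t)||t|^sdt=\frac J{pr}. \tag{8}$$
*Each of $K^2\kappa^a$, $|K|\kappa^{-\gamma}$ and $\phi^2\kappa^{-a}$ equals $|\phi|^p+o(1)$ uniformly.*

*Proof.* Since $\deg Q<s$, the integrand $(|Q|-|t|^s)_+^p$ has compact support, uniformly over bounded sets of $Q$. Its integral is continuous in $(Q,p)$ and tends to infinity with the norm of $Q$, locally uniformly in $p$. The integrand is convex in $Q(t)$, and strictly convex for $t$ near $0$. The integral is therefore strictly convex in $Q$, which gives the first two assertions.

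The first order condition is $\int KT=0$ for $T\in\Pi_0$. Thus $\int K=\int KQ=\int|K|(|\phi|+|t|^s)$, which is the second relation in (8). A change of variables gives
$$\int\big(|bQ(b^{-1/s}t)|-|t|^s\big)_+^pdt=b^{p+d/s}J.$$
Differentiate at $b=1$ and use $t\cdot\nabla Q\in\Pi_0$ to get $p\int K=J/r$.

The last three functions in the lemma equal $|\phi|^p$ where $|\phi|\ge(\log n)^{-\gamma}$. Elsewhere $1\le\kappa\le|\phi|^{-1/\gamma}$, so they and $|\phi|^p$ are at most $|\phi|<(\log n)^{-\gamma}$. □

**Lemma 2.** *Assume B2)–B4). Let $|x|\le n^{-\eta}$ and $v=u_0n^{o(1)}$. Then, for $j=1,2$,*
$$E\{\pi_v^j(Y)|x\}=1+o(1),\qquad E\{Y\pi_v^j(Y)|x\}=m(0)+o(1). \tag{9}$$
*Also $1/C\le W\le C\log n$, $\operatorname{Var}\{\psi_v(Y)|x\}\asymp Wv^a$, and*
$$\frac{2Dg(\alpha+\beta)}{pAW}\,v^{-(\alpha-2)_+}=1-\frac2p+o(1). \tag{10}$$
*If $\alpha_*\le2$ or B5) holds, then*
$$E\{Y^2\pi_v^2(Y)|x\}-m(0)^2\sim Wv^a,\qquad E\{Y^2\pi_v(Y)|x\}-m(0)^2\sim\tfrac p2Wv^a. \tag{11}$$

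*Proof.* By B2), $Y$ is uniformly integrable under the conditional laws, which gives (9). Put $S=S_1+S_2$ and $k=j(1+\beta)$. Then
$$E\{Y^2\pi_v^j(Y)|x\}=2\int_0^vyS(y|x)\,dy+(2-k)v^k\int_v^\infty y^{1-k}S(y|x)\,dy. \tag{12}$$
The second term is $\{c(2-k)/(\alpha+k-2)+o(1)\}v^{2-\alpha}$. If $\alpha_*\le2$, then $\int_1^vy^{1-\alpha}dy\to\infty$. Splitting the first integral at a large constant then shows that the first term is asymptotic to $2c\int_1^vy^{1-\alpha}dy$.

If $\alpha_*<2$, it follows that (12) is asymptotic to
$$\frac{c\alpha k}{(2-\alpha)(\alpha+k-2)}\,v^a.$$
This gives (11) and the first line of (5). We obtain (10) by substituting that value of $W$ and
$$g(\alpha+\beta)=\frac{(\alpha+\beta)(1+\beta)}{(\alpha+\beta-1)(\alpha+2\beta)}.$$

If $\alpha_*=2$, write
$$\int_1^vy^{1-\alpha}dy=v^a\int_0^{\log v}e^{-|2-\alpha|t}dt.$$
The last integral tends to infinity, so the second term of (12) is negligible. This integral is increasing and concave in $\log v$ and vanishes at $0$. Replacing $v$ by $u_0$ therefore changes it by a factor $1+o(1)$. Hence $W\to\infty$ and $W\le C\log n$. Since $p\to2$, (10) and (11) follow.

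If $\alpha_*>2$, then $a=0$ and $p=2$ eventually, and $Y^2$ is uniformly integrable. Both left sides of (11) equal $\sigma^2(x)+o(1)$. By B2), $\sigma^2(x)$ lies between positive constants, and under B5) it is asymptotic to $\sigma^2(0)$. Finally (10) holds because $v^{2-\alpha}\to0$.

In each case the assertion about the variance follows from these estimates and (9). □

**Lemma 3.** *Under B1) and B2), $\tilde\alpha-\alpha=o_p(1)$ and $\check\alpha-\alpha=O_p(n^{-\eta})$. Put $\zeta=\beta/(\alpha+2\beta+\beta d/s)$. Under B1)–B4), with probability tending to one,*
$$\sup_{|x|\le\tilde b}\Big\{|\hat\alpha(x)-\alpha(x)|+\sum_j|\hat c_j(x)-c_j(x)|\Big\}\le n^{-\zeta+o(1)}, \tag{13}$$
*$\hat f=f(0)+o(1)$ and $\hat W\asymp W$. If moreover $\alpha_*\le2$ or B5) holds, then $\hat W/W\xrightarrow p1$.*

*Proof.* Suppose that $v\to\infty$, $b^{1/C_0}\log v\to0$ and $n_1b^dv^{-\alpha}\to\infty$. For $|x|\le b$, B2) gives
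$$S(v|x)/S(2v|x)=2^\alpha\{1+O(b^{1/C_0}+v^{-\beta})\}.$$
The ratio of the expected counts has the same form. By Chebyshev's inequality,
$$H_l(b,v)-\alpha=O_p\{b^{1/C_0}+v^{-\beta}+(n_1b^dv^{-\alpha})^{-1/2}\}.$$
Apply this to $\tilde\alpha$ and then, conditionally on $I_1$, to $\check\alpha$.

For the rest of the proof we condition on $I_1$, on an event where $\tilde\alpha-\alpha=o(1)$. Each of $\tilde v^{-\beta}$, $\tilde b^s$ and $(n_1\tilde b^d\tilde v^{-\alpha})^{-1/2}$ is then $n^{-\zeta+o(1)}$.

Let $y\in\{\tilde v,2\tilde v\}$. In $c_j(x)\exp[-\{\alpha(x)-\alpha\}\log y]$, replace $c_j$ and $\alpha(\cdot)$ by their polynomials from B4). Expand the exponential and discard the terms of degree at least $s$. On $|x|\le\tilde b$ the error is $O\{\tilde b^s(\log n)^{\lceil s\rceil}\}$. So $\tilde v^\alpha S_j(y|x)$ is within $n^{-\zeta+o(1)}$ of a member of $\Pi$. It also lies between positive constants.

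The normalized Gram matrix of the monomials in $X_i/\tilde b$ converges in probability to a positive definite matrix. The least squares fit reproduces $\Pi$, and its stochastic error is $O_p\{(\tilde v^{-\alpha}/(n_1\tilde b^d))^{1/2}\}$ uniformly on the window. Each $\hat P_j$ therefore has uniform relative error at most $n^{-\zeta+o(1)}$. This proves (13). The claim for $\hat f$ follows from B1).

Since $a<1<\alpha$ and $\gamma>\beta$,
$$1/\zeta=2+\alpha/\beta+d/s>2+a/\gamma+d/s=1/r. \tag{14}$$
With probability tending to one, the window thus contains at least $n^{1-rd/s}=u_0^{2+2\beta-a}$ observations. We have $|\psi_{\tilde u_0}|\le\tilde u_0=u_0n^{o(1)}$. By Lemma 2, the empirical second moment of $\psi_{\tilde u_0}(Y)$ has relative variance at most $u_0^{-2\beta}n^{o(1)}$, and its empirical mean is $m(0)+o_p(1)$. The claims for $\hat W$ now follow from Lemma 2 and (13). □

We also record two standard facts.

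**Lemma 4.** *(a) Let $Z_i$ be independent and centred, with $s_n^2=\sum EZ_i^2$ and $\max_i\|Z_i\|_\infty=o(s_n)$. Then $\sum Z_i/s_n\xrightarrow dN(0,1)$ and $\sum Z_i^2/s_n^2\xrightarrow p1$.*

*(b) Let $dP^\pm=(1\pm\ell)dP^0$, where $E^0\ell=0$, $\sup|\ell|\to0$ and $nE^0\ell^2\to\theta^2$ for some $\theta>0$. Then the laws of the sample under $P^\pm$ are contiguous to its law under $P^0$. For any events $E_n$,*
$$\liminf\{P^+(E_n)+P^-(E_n^c)\}\ge2\Phi(-\theta).$$

*Proof.* Part (a) follows from Lindeberg's theorem and Chebyshev's inequality. In (b), the log likelihood ratios to $P^0$ are $\pm\sum\ell(X_i,Y_i)-\theta^2/2+o_p(1)$, and the sum tends to $N(0,\theta^2)$. Le Cam's lemmas give contiguity. They also show that the log likelihood ratio of $P^+$ to $P^-$ tends to $N(\pm2\theta^2,4\theta^2)$ under $P^\pm$. The Neyman–Pearson lemma gives the bound. □

*Proof of Theorem 1.* Condition on $I_1$ and $I_2$, on an event where the conclusions of Lemma 3 hold. The estimated exponents in (4) have polynomially small errors, and $J$ is continuous in $p$. Hence $\hat\epsilon_n\asymp\epsilon_n$, with $\hat\epsilon_n\sim\epsilon_n$ under B5).

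In this proof we write $\epsilon,h,u,\phi,K,\kappa$ for the estimated versions, and put $N=nf(0)h^d$ and $V=\hat Wu^a$. Then (7) holds up to factors $1+o(1)$, and
$$\epsilon=Lh^s=n^{-r+o(1)},\qquad u=u_0n^{o(1)},\qquad u/C\le u_i\le u\log n.$$
By (14), $h/\tilde b\to0$, so (13) applies at every $X_i$ used in Step 3.

For uniformly bounded functions $G_n$ with a common compact support, B1) and Chebyshev's inequality give
$$N^{-1}\sum_{i\in I_3}G_n(t_i)=\int G_n+o_p(1). \tag{15}$$
The quadratic form $\int|K|T^2$ is positive definite on $\Pi_0$. By (8) and (15), the coefficients of $R$ are $o_p(1)$. Thus $w_i=K(t_i)\{1+o_p(1)\}$ uniformly in $i$, and $\sum w_i=N\{\int K+o_p(1)\}$.

Now condition also on the $X_i$, $i\in I_3$, and let $E_*$ denote the conditional expectation. Put $B_n=E_*\hat m-m(0)$.

We first bound the bias. By (3), B2) and (13), uniformly in $i$,
$$|E_*Y_i^*-m(X_i)|\le\{1+o(1)\}Dg(\alpha+\beta)u_i^{1-\alpha-\beta}+n^{-\zeta+o(1)}u^{1-\alpha}. \tag{16}$$
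Put $e=(\alpha-2)_+$. Then $u^{1-\alpha}/\epsilon=n^{(\beta-e)r/\gamma+o(1)}$, and
$$\frac{(\beta-e)r}\gamma=\frac{\beta-e}{\alpha+2\beta+\gamma d/s-e}\le\frac\beta{\alpha+2\beta+\gamma d/s}<\zeta.$$
The last inequality stays strict in the limit because $\alpha_*>1$. So the second term of (16) is $o(\epsilon)$.

By (7) and (10), the first term of (16) is $\{1-2/p+o(1)\}\,\epsilon\,\kappa(t_i)^{1-\alpha-\beta}$. Here we use $\hat W\sim W$ if $\alpha_*<2$, and in that case the exponent of $\kappa$ is $-\gamma$. If $\alpha_*\ge2$, then $\hat W\asymp W$ suffices, and the term is $o(\epsilon)$. In both cases Lemma 1 and (15) give
$$\sum|w_i||E_*Y_i^*-m(X_i)|\le N\epsilon\{(1-2/p)J+o_p(1)\}.$$
Since the weights annihilate $\Pi_0$, B3) and (8) give
$$\Big|\sum w_i\{m(X_i)-m(0)\}\Big|\le\epsilon\sum|w_i||t_i|^s=N\epsilon\Big\{\int K-J+o_p(1)\Big\}.$$
Adding the two bounds and using $\int K=J/(pr)$, we obtain $|B_n|\le\{1-2r+o_p(1)\}\epsilon$. If B2) and B3) hold with other constants, the same argument gives $B_n=O_p(\epsilon)$.

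For the stochastic term, let $Z_i=w_i(Y_i^*-E_*Y_i^*)$ and $s_n^2=\sum E_*Z_i^2$. By Lemma 2, the conditional variance of $Y_i^*$ is of exact order $V\kappa(t_i)^a$ uniformly in $i$. Under B5) it is asymptotic to this quantity. Lemma 1 and (15) give $s_n^2\asymp_pNVJ$, with ratio tending to one under B5). By (7) and (8),
$$NVJ\sim z^2A^{-2}u^{2+2\beta},\qquad\frac{(NVJ)^{1/2}}{N\int K}\sim\frac{2r\epsilon}z.$$
Since $|Z_i|\le Cu\log n=o(zu^{1+\beta})$, Lemma 4(a) applies. In particular $\hat m$ is consistent, so $\max_i|E_*Y_i^*-\hat m|=o_p(1)$. By the triangle inequality,
$$\Big|\widehat{\rm se}\sum w_i-\Big(\sum Z_i^2\Big)^{1/2}\Big|\le\Big(\sum w_i^2\Big)^{1/2}o_p(1)=o_p(s_n),$$
because $V\ge1/C$. This proves (i) and (iii). Part (ii) follows from $B_n/\widehat{\rm se}=O_p(z)$. □

*Proof of Theorem 2.* All quantities are computed under $P^0$. For $t=x/h$ with $\phi(t)\ne0$, put $v=u\kappa(t)$ and
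$$\mu_x=\frac{E\{Y\pi_v(Y)|x\}}{E\{\pi_v(Y)|x\}},\qquad\chi_x(y)=(y-\mu_x)\pi_v(y),\qquad\ell(x,y)=\frac{\rho\epsilon_n\phi(t)\chi_x(y)}{E\{Y\chi_x(Y)|x\}}.$$
Put $\ell=0$ for all other $x$. Then $E(\ell|x)=0$. By Lemma 2, uniformly in $t$, we have $\mu_x=m(0)+o(1)$ and
$$E\{Y\chi_x(Y)|x\}\sim\tfrac p2V\kappa^a,\qquad E\{\chi_x^2(Y)|x\}\sim V\kappa^a. \tag{17}$$
Also $|\chi_x(y)|\le\{1+o(1)\}v^{1+\beta}(|y|\vee v)^{-\beta}$. Using (7) and $|\phi|\kappa^\gamma\le1$, we get
$$|\ell(x,y)|\le\{\rho+o(1)\}A(|y|\vee v)^{-\beta}. \tag{18}$$
So $\sup|\ell|\to0$, and $dP^\pm=(1\pm\ell)dP^0$ defines probability laws with the same design density.

Under $P^0$ the tails beyond $C_0$ are exactly Pareto. For $y\ge C_0$, (18) bounds the left side of B2) under $P^\pm$ by
$$\{\rho+o(1)\}A\,\frac{\{c_1(x)+c_2(x)\}\alpha(x)}{\alpha(x)+\beta}\,y^{-\alpha(x)-\beta}=\{\rho D+o(1)\}y^{-\alpha(x)-\beta}.$$
Thus B2) and B4) hold. Next, $m^\pm(x)=m(x)\pm\rho\epsilon_n\phi(x/h)$. Since $|\phi(t)-Q(t)|\le|t|^s$ and $\epsilon_n=Lh^s$, B3) holds. The conditional variance of any function of $Y$ changes by a factor $1+o(1)$, uniformly. Hence B5) holds, and $W$ and $\epsilon_n$ are asymptotically unchanged.

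By (17), Lemma 1 and (7),
$$nE^0\ell^2\sim\frac{\rho^2N\epsilon_n^2}{(p/2)^2V}\int\phi^2\kappa^{-a}\to\rho^2z^2.$$
Since $m^\pm(0)=m(0)\pm\rho\epsilon_n$, the first assertion follows from Lemma 4(b) with $E_n=\{T_n\le m(0)\}$.

Suppose an interval as in the theorem had half-length below $\rho\epsilon_n$ with $P^0$-probability tending to one. By contiguity the same would hold under $P^\pm$. Its midpoint would then contradict the first assertion. □

*Proof of Theorem 3.* (i) Condition on $I_1$ and $I_2$, on an event where $|\check\alpha-\alpha|\le n^{-\eta}$. Using $\check\alpha$ changes $h_j$ and $v_j$ by factors $1+o(1)$, uniformly in $j=O(\log n)$, and changes $\bar j$ by at most one. This affects none of the bounds below.

The assumption $(p-2)\tau<d$ gives $\nu\tau<\gamma$ and $\nu d>a$. By the definitions,
$$h_j^\tau v_j^{-\gamma}\asymp\delta\,2^{-j(\gamma-\nu\tau)},\qquad\frac{v_j^a}{nh_j^d}\asymp\frac{\delta^2}{z^2}\,2^{-j(\nu d-a)},\qquad v_{\bar j}\asymp\delta^{-1/\gamma}. \tag{19}$$
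Also $h_{\bar j}\le Ch_0^{1-\nu\tau/\gamma}=O(n^{-\eta})$, with $\eta$ free of $M$.

Since $\sum_j(nh_j^d)^{-1}\to0$, Chebyshev's inequality shows that the normalized Gram matrices of all the windows converge simultaneously. With probability tending to one, window $j$ therefore contains at most $Cnh_j^d$ points and $|w_{ij}|\le C/(nh_j^d)$, for all $j\le\bar j$. Condition on such a design, and let $E_*$ denote the conditional expectation.

Put $G_v(x)=m(x)-E\{\Psi_v(Y)|x\}$. Since $\sum\lambda_l=1$,
$$G_v(x)=\frac{\{c_1(x)-c_2(x)\}v^{1-\alpha(x)}}{\alpha(x)-1}\Big(\frac{2^{1-\alpha(x)}-2^{1-\check\alpha}}{1-2^{1-\check\alpha}}\Big)^M+\sum_l\lambda_l\int_{2^lv}^\infty\Delta(y|x)\,dy. \tag{20}$$
For large $M$, the first term is $O(1/n)$ uniformly in $|x|\le h_{\bar j}$ and $v\ge v_0$.

The functional $\Lambda_jG=\sum_iw_{ij}G(X_i)-G(0)$ annihilates $\Pi$. So B3) gives $\Lambda_0m=O(\delta)$. Apply $\Lambda_j$ to $\Delta(y|\cdot)$ for each $y$, use B6), and integrate. This gives
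$$|\Lambda_jG_v|\le C(h_j^\tau v^{-\gamma}+1/n),\qquad v_0\le v\le v_{\bar j}.$$
By B2), $G_{v_{\bar j}}(0)=O(\delta)$. Telescoping and (19) now yield
$$B_n:=E_*\check m-m(0)=\Lambda_0(m-G_{v_0})+\sum_{j=1}^{\bar j}\Lambda_j(G_{v_{j-1}}-G_{v_j})-G_{v_{\bar j}}(0)=O(\delta).$$

Write $\check m=\sum_iU_i$ with $U_i=\sum_jw_{ij}\xi_j(Y_i)$, and let $s_n^2$ be its conditional variance. Since $|\xi_j(y)|\le C\min(|y|,v_j)$, we have $E\{\xi_j^2(Y)|x\}\le Cv_j^a$. By (19), the conditional standard deviations of the $\check m_j$ have sum $O(\delta/z)$. Hence $s_n\le C\delta/z$.

For the reverse bound, note that $U_i=w_{i0}Y_i$ when $|Y_i|\le v_0$. For large $M$, B2) shows that each of $(v_0/2,v_0]$ and $[-v_0,-v_0/2)$ has conditional probability at least $v_0^{-\alpha}/C$. So $U_i$ has variance at least $w_{i0}^2v_0^a/C$. As $\sum_iw_{i0}=1$, we have $\sum_iw_{i0}^2\ge1/(Cnh_0^d)$. Thus $s_n\asymp\delta/z$.

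Since $1-a=\gamma-\beta$,
$$|U_i|\le Cv_{\bar j}^{\gamma-\beta}\sum_j\frac{v_j^a}{nh_j^d}\le\frac{C\delta\,v_{\bar j}^{-\beta}}{z^2}=o(s_n).$$
Lemma 4(a) therefore applies to $Z_i=U_i-E_*U_i$.

It remains to treat $\check{\rm se}$. We claim that $G_v(x)-G_v(0)\to0$ uniformly in $|x|\le h_{\bar j}$ and $v\ge v_0$. If $\tau<s$, this follows from (20), B2) and $v_0\to\infty$. If $\tau=s$, then B2) and B6) bound the coefficients of $Q_y$ for each fixed $y$. So $\Delta(y|x)-\Delta(y|0)\to0$, and dominated convergence in (20) proves the claim.

Together with the bound on the standard deviations of the $\check m_j$, the claim gives
$$\max_j\sup_{|x|\le h_j}|E\{\xi_j(Y)|x\}-\check m_j|=o_p(1).$$
By the triangle inequality,
$$\Big|\check{\rm se}-\Big(\sum Z_i^2\Big)^{1/2}\Big|\le o_p(1)\sum_j(nh_j^d)^{-1/2}=o_p(s_n).$$
This proves (i).

(ii) Under $P^0$ let $X$ be uniform on the unit ball. Let $Y$ be independent of $X$, with density $(\alpha/2)|y|^{-\alpha-1}I(|y|\ge1)$. Choose a bounded $\chi$ supported on $[1,2]$ with $E\chi(Y)=0$ and $E\{Y\chi(Y)\}=1$. Choose a smooth compactly supported $\varphi$ with $\varphi(0)=1$. Put $\delta=n^{-r_\tau}$, $b=\delta^{1/s}$, $v=(b^\tau/\delta)^{1/\gamma}\ge1$, and
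$$\ell(x,y)=\rho\delta\,\varphi(x/b)\,v^{\alpha-1}\chi(y/v),\qquad dP^\pm=(1\pm\ell)dP^0.$$
Then $E^0(\ell|x)=0$ and $|\ell|\le C\rho b^\tau v^{-\beta}\to0$. The conditional means are $m^\pm(x)=\pm\rho\delta\varphi(x/b)$.

The left tail is unchanged. The right tail changes by $\pm\varphi(x/b)\Gamma(y)$, where $\Gamma$ vanishes outside $[v,2v]$ and $|\Gamma(y)|\le C\rho b^\tau y^{-\alpha-\beta}$. For $q\in\{\tau,s\}$, $\varphi$ differs from its Taylor polynomial of degree less than $q$ by at most $C|t|^q$, the polynomial being zero if $q=0$. So B1)–B6) hold for small $\rho$.

Finally, $nE^0\ell^2$ is a positive constant multiple of $\rho^2n\delta^2b^dv^{-a}=\rho^2$. Lemma 4(b) with $E_n=\{T_n\le0\}$ completes the proof. □
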